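# FUNCTIONAL AGGREGATION OVER AN ARBITRARY SET OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

We consider aggregation of $M$ bounded functions with weights in a convex subset $\Lambda$ of the $\|\cdot\|_1$-ball. Least squares and stochastic approximation both achieve excess risk $O(\sqrt{\ln M/N})$. We ask what should replace $\sqrt{\ln M}$ for a given $\Lambda$, and whether the two approaches then remain equivalent. We show that for every $\Lambda$ the best guarantee of mirror descent type, which holds for arbitrary data, is within a factor $O(\sqrt{\ln\ln M})$ of the best guarantee for independent data. An explicit algorithm, specified by a single probability vector, loses at most another such factor. Both factors are attained on one and the same set.

We give applications to online linear optimization and to operators of type 2 on $\ell_\infty^M$.

*Key words and phrases.* Functional aggregation, stochastic approximation, sequential Rademacher complexity, martingale type.

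## 1. Introduction

Suppose that we observe

$$(x_t,\ y_t=f(x_t)+e_t),\qquad t=1,\dots,N, \tag{1}$$

where the $x_t$ are independent with unknown distribution $\mu$, and the errors $e_t$ are centered, i.i.d. and independent of the design. We are given functions $f_1,\dots,f_M$ bounded by $L$, a number $s\ge L$ with $Ey_t^2\le s^2$, and a convex compact subset $\Lambda$ of the unit $\|\cdot\|_1$-ball. Put

$$f_\lambda=\sum_i\lambda_if_i,\qquad \psi(\lambda)=\int(f-f_\lambda)^2d\mu,\qquad\psi^*=\min_\Lambda\psi .$$

Juditsky and Nemirovski [7] gave two ways of finding $\lambda_N\in\Lambda$ with $E\psi(\lambda_N)-\psi^*=O(Ls\sqrt{\ln M/N})$. (They assume $|f|\le L$ and $Ee_t^2\le\sigma^2$, so that one can take $s=L+\sigma$.) The *stochastic counterpart* (SC) minimizes the empirical risk. *Stochastic approximation* (SA) is a mirror descent recursion. The same smooth function, $\frac12\|z\|_{2\ln M}^2$, drives both proofs.

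The set $\Lambda$ in [7] is arbitrary, but the factor $\sqrt{\ln M}$ takes no account of its shape, and the lower bound there concerns the simplex. This suggests the following problem.

**PROBLEM OF THE AGGREGATION CONSTANTS.** Let $A(\Lambda)$ be the infimum of those $A$ for which, whatever $N,L,s$ and $f_1,\dots,f_M$ are, some method with values in $\Lambda$ guarantees

$$E\psi(\lambda_N)-\psi^*\le A\,Ls\,N^{-1/2}. \tag{2}$$

Define $B(\Lambda)$ in the same way for rules which choose $\nu_t\in\Lambda$ from the first $t-1$ observations and guarantee

$$\frac1N\sum_t(y_t-f_{\nu_t}(x_t))^2-\min_{\lambda\in\Lambda}\frac1N\sum_t(y_t-f_\lambda(x_t))^2\le B\,Ls\,N^{-1/2} \tag{3}$$

for *every* sequence with $|y_t|\le s$. How far apart can $A$ and $B$ be, and how can they be read off the set $\Lambda$?

We shall see that, up to absolute constants, $A$ is attained by SC, while $B$ is the best constant which the analysis of SA yields with any choice of the smooth function.

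Sharp rates of aggregation are known for particular sets, such as simplices and $\ell_q$-balls [18, 8, 19]. Optimal gradient methods for orthosymmetric quadratically convex sets are found in [3]. For general sets, Srebro, Sridharan and Tewari [15] showed that some mirror descent is nearly optimal for arbitrary data, and Gatmiry, Schneider and Jegelka [5] construct an optimal regularizer in time exponential in the dimension. These two results do not compare arbitrary data with independent data. In general Banach spaces the two settings can differ completely, since there are nonreflexive spaces of type 2 [6]. In our setting, the only comparison we know of is that both constants lie, up to absolute factors, between the $\|\cdot\|_1$-diameter of $\Lambda$ and $\sqrt{\ln M}$ times this diameter.

For a probability vector $\pi$ with positive entries, set $H_\pi(0)=0$ and

$$H_\pi(u)=\sum_i|u_i|\sqrt{\ln\Big(e+\frac{|u_i|}{\pi_i\|u\|_1}\Big)},\qquad H(\Lambda)=\inf_\pi\max_{\lambda,\lambda'\in\Lambda}H_\pi(\lambda-\lambda').$$

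Our main result relates the three quantities. Here and below $\kappa$ stands for positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

**THEOREM 1.1.** *Let $M\ge16$.*

(i) *For every $\Lambda$ one has $A(\Lambda)\le\kappa B(\Lambda)$ and $B(\Lambda)\le\kappa H(\Lambda)$.*

(ii) *For every $\Lambda$,*

$$B(\Lambda)\le\kappa\sqrt{\ln\ln M}\,A(\Lambda),\qquad H(\Lambda)\le\kappa\sqrt{\ln\ln M}\,B(\Lambda).$$

(iii) *There is a set $\Lambda\subset\mathbf R^M$ with*

$$A(\Lambda)\asymp1,\qquad B(\Lambda)\asymp\sqrt{\ln\ln M},\qquad H(\Lambda)\asymp\ln\ln M .$$

Thus $H(\Lambda)$ is the replacement for $\sqrt{\ln M}$, up to a factor $\ln\ln M$. Independence of the observations is never worth more than a factor $\sqrt{\ln\ln M}$, and sometimes it is worth that much. The theorem concerns bounds of the form (2) and (3), valid for all $N$. We do not study the faster rates available when $N$ is large compared with $M$.

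The new assertions are (ii) and (iii). Bounds of the kind $B\le\kappa H$ can also be derived from parameter-free online algorithms [2, 10, 4], from which we borrow the function $\exp(z^2)$. The closest precedent for (ii) is the work of Montgomery-Smith and Talagrand [11, 17] on the *cotype* of operators on $\ell_\infty^M$, where an iterated logarithm also appears.

The next two examples use the inequality $H(\Lambda)\le\kappa\max_{\lambda\in\Lambda}H_\pi(\lambda)$, valid for every $\pi$ (see Section 4.1).

**EXAMPLE 1.** *Spread or decaying weights.* If $\Lambda$ consists of the probability vectors with entries at most $1/k$, the uniform $\pi$ gives $H\le\kappa\sqrt{\ln(eM/k)}$. If $\sum_{i>n}|\lambda_i|\le n^{-\gamma}$ for all $n$ and all $\lambda\in\Lambda$, then $\pi_i\propto i^{-2}$ gives $H\le\kappa\sqrt{1+1/\gamma}$, whatever $M$ is.

**EXAMPLE 2.** *Two trusted estimators.* Let $\Lambda$ consist of the probability vectors with $\lambda_1+\lambda_2\ge1-(\ln M)^{-1/2}$. Taking $\pi_1=\pi_2=1/3$ and spreading the remaining mass evenly, we get $H\le\kappa$. The usual bound for entropic mirror descent is the square root of the largest Kullback divergence from the prior, and here it is at least of order $(\ln M)^{1/4}$ for every prior. So the Kullback radius could not take the place of $H$ in Theorem 1.1.

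Section 2 identifies $A$. Section 3 proves a lower bound in terms of $H$ which holds for all estimators. Section 4 presents the algorithm and identifies $B$. Section 5, the core of the paper, completes the proof of Theorem 1.1. Section 6 contains the applications.

We assume that $M\ge16$ and that $\Lambda$ is not a single point. We write $\phi=(f_1,\dots,f_M)^T$ and

$$|z|_\Lambda=\max_{\lambda,\lambda'\in\Lambda}z^T(\lambda-\lambda'),\qquad\rho=\max_{\lambda,\lambda'\in\Lambda}\|\lambda-\lambda'\|_1=\max_{\|z\|_\infty\le1}|z|_\Lambda .$$

The $i$th entry of a vector which carries an index is written $z_\alpha(i)$. The $\varepsilon_t$ are independent uniform signs. We use the sharp Khintchine inequality $E|\varepsilon_1+\dots+\varepsilon_k|\ge\sqrt{k/2}$.

## 2. Aggregation constants: the stochastic counterpart approach

A sequence $d_t\in\mathbf R^M$ is *predictable* if $d_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $V_N$ be the maximum of

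$$N^{-1/2}E\Big|\sum_{t\le N}\varepsilon_td_t\Big|_\Lambda$$

over predictable sequences with $\|d_t\|_\infty\le1$. Let $R_N$ be the same maximum over deterministic sequences. Put $V=\sup_NV_N$ and $R=\sup_NR_N$. Constant sequences and Azuma's inequality give

$$\rho/\sqrt2\le R_N\le V_N\le\rho\sqrt{2\ln(2M)}. \tag{4}$$

A classical argument (cf. [6]) removes the restriction to steps of equal size.

**LEMMA 2.1.** *If $(d_t)_{t\le N}$ is predictable and $\sum_t\|d_t\|_\infty^2\le1$ always, then $E|\sum_t\varepsilon_td_t|_\Lambda\le\sqrt2V$. For deterministic $d_t$, one can replace $V$ by $R$.*

PROOF. Fix $n$, and let $k_t$ be the least odd integer not below $n\|d_t\|_\infty^2$. Replace step $t$ by $k_t$ steps with fresh signs, and let $\varepsilon_t$ be the sign of the sum of these signs. Each new step uses the vector $d_t$ divided by the mean absolute value of a sum of $k_t$ signs. There are at most $n+2N$ new steps, each of uniform norm at most $\sqrt{2/n}$. Given $(\varepsilon_t)$, the conditional mean of the new sum is the old sum. Apply Jensen's inequality and let $n\to\infty$. □

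**THEOREM 2.1.** *The SC method satisfies* (2) *with the constant $6R$, and $R/16\le A(\Lambda)\le6R$.*

PROOF. The function $(y_t-\cdot)^2$ has Lipschitz constant $c_t=2(|y_t|+L)$ on $[-L,L]$, and $Ec_t^2\le16s^2$. By symmetrization and contraction [9], the expected excess risk of SC is at most

$$\frac2NE\max_{\lambda\in\Lambda}\sum_t\varepsilon_tc_t\phi(x_t)^T\lambda=\frac1NE\Big|\sum_t\varepsilon_tc_t\phi(x_t)\Big|_\Lambda\le\frac{4\sqrt2\,RLs}{\sqrt N}.$$

The last inequality is Lemma 2.1, applied conditionally on the sample.

For the converse, repeating each vector 16 times shows that $R_{16n}\ge R_n/\sqrt2$. So there is an $n$ divisible by 16 with $R_n\ge R/2$. Let $d_1,\dots,d_n$ attain $R_n$. Take $\mu$ uniform on $\{1,\dots,n\}$, $\phi(k)=Ld_k$, $f(k)=s\varepsilon_k$, $e_t=0$ and $N=n/16$. With $Z=\sum_k\varepsilon_kd_k$,

$$0\le\psi(\lambda)-s^2+2Lsn^{-1}Z^T\lambda\le L^2\qquad(\lambda\in\Lambda).$$

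We have $E\max_\Lambda Z^T\lambda\ge\sqrt nR/4$. A method sees at most $N$ of the signs, so $EZ^T\lambda_N\le\sqrt NR/2$. Its excess risk, averaged over the signs, is therefore at least $RLs/(16\sqrt N)-L^2$. Let $L/s\to0$. □

## 3. Lower bound

The preceding lower bound uses a regression function far from the model and applies to methods with values in $\Lambda$. The next one needs neither feature.

**THEOREM 3.1.** *For every $\Lambda$ and all $\sigma\ge L>0$ there are $N$, $\mu$ and functions $f_1,\dots,f_M$ bounded by $L$ with the following property. If $e_t\sim\mathcal N(0,\sigma^2)$, then every estimator $\hat f$ satisfies*

$$\sup_{f\in\{f_\lambda:\,\lambda\in\Lambda\}}E\int(\hat f-f)^2d\mu\ \ge\ \frac{H(\Lambda)}{\kappa\ln\ln M}\,\frac{L\sigma}{\sqrt N}.$$

COMMENT. By Theorem 1.1(iii), the factor $\ln\ln M$ cannot be improved.

We begin with a dual description of $H$, obtained by the separation argument of Pietsch [12]. Call a random vector $Y$ *standard* if it takes finitely many values and $P\{|Y_i|>x\}\le2e^{-x^2/2}$ for all $i$ and all $x>0$. Nothing is assumed about the joint law of its entries.

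**LEMMA 3.1.** *There is a standard vector $Z$ with $E|Z|_\Lambda\ge H(\Lambda)/5$.*

PROOF. Let $w$ be the supremum of $E|Z|_\Lambda$ over finitely valued $Z$ with $\max_iEe^{Z_i^2}\le e$. Such vectors are standard, so it suffices to prove that $H\le4w$.

Take any finitely valued $Z$. Put $m=\max_iEe^{Z_i^2}$ and $p=P\{|Z|_\Lambda>x\}$. If $p>0$, then conditionally on this event the vector $Z/\sqrt{\ln(em/p)}$ is admissible in the definition of $w$, by Jensen's inequality. Hence $p\le em\exp(-x^2/w^2)$. Integration gives

$$E|Z|_\Lambda^2\le w^2(2+\ln m)\le2w^2\max_iEe^{Z_i^2}.$$

Apply the minimax theorem to the payoff $2w^2e^{z_i^2}-|z|_\Lambda^2$ on finite sets of vectors $z$, and then use compactness of the simplex. This gives a probability vector $\pi'$ with $|z|_\Lambda^2\le2w^2\sum_i\pi_i'e^{z_i^2}$ for all $z$. The average $\pi$ of $\pi'$ and the uniform vector satisfies the same inequality with $4w^2$. For $0\ne u\in\Lambda-\Lambda$, take $z_i=\operatorname{sign}(u_i)\ln^{1/2}(e+|u_i|/(\pi_i\|u\|_1))$. Then $H_\pi(u)=z^Tu\le2w\sqrt{e+1}\le4w$. □

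For $j\ge1$, the $j$th *layer* $Y^{[j]}$ of $Y$ keeps the entries with $2^j<|Y_i|\le2^{j+1}$ and replaces the others by zero. Throughout the paper,

$$p_j=2e^{-4^j/2},\qquad q_j=2e^{-4^j/4},\qquad K_j=2^{4^{j-1}},\qquad T_j=K_1\cdots K_j,\qquad T_0=1 .$$

If $Y$ is standard, a given entry of $Y^{[j]}$ is nonzero with probability at most $p_j$. Also,

$$T_jp_j\le q_j,\qquad\sum_{j\ge1}2^{j+2}q_j\le7. \tag{5}$$

Let $J_M\asymp\ln\ln M$ be the least positive integer with $4^{J_M}\ge\ln M$. For standard $Y$,

$$E\Big\|Y-\sum_{j\le J_M}Y^{[j]}\Big\|_\infty\le2+\sum_{j>J_M}2^{j+1}Mp_j\le2+\sum_{j\ge2}2^{j+1}q_j\le3. \tag{6}$$

PROOF OF THEOREM 3.1. Take $Z$ from Lemma 3.1. Let $w$ be the largest of the numbers $\rho$ and $E|Z^{[j]}|_\Lambda$, $j\le J_M$. By (6), $w\ge H/(5J_M+15)$. We bound the risk from below by $wL\sigma/(\kappa\sqrt N)$.

*Step* 1. Suppose that $w\le16\rho$. With suitable constant functions $f_i=\pm L$, two of the $f_\lambda$ differ by $L\rho$. For $N=\lceil\sigma^2/(L\rho)^2\rceil$ the Kullback divergence between the two samples is at most $5/2$. The two-point bound gives risk at least $L^2\rho^2/\kappa\ge\rho L\sigma/(\kappa\sqrt N)$.

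*Step* 2. Otherwise $w=E|Z^{[j]}|_\Lambda>16\rho$ for some $j$, and necessarily $j\ge4$. Put $\delta=2^{-j-1}w\le2$ and fix $\lambda_0\in\Lambda$. Choose $\theta=\pm2^{-j-1}Z^{[j]}$ and $u\in\Lambda-\lambda_0$, as functions of $Z$, so that $\theta^Tu\ge|\theta|_\Lambda/2$. Since $E\theta^Tu\ge\delta/2$ and $\theta^Tu\le\rho$, the event $\theta^Tu\ge\delta/4$ has probability at least $\delta/(4\rho)\ge2^{-j}$. Condition on this event, and shrink $u$ so that $\theta^Tu=\delta/4$.

Draw $K=K_j$ independent copies $(\theta_k,u_k)$ of the resulting pair. The quantity

$$\Gamma=\sum_{k\ne l}\ \sum_{i:\,\theta_l(i)\ne0}|u_k(i)|$$

has mean at most $K^22^jp_j\rho\le K^22^{2j-3}p_j\delta\le\delta/40$. Fix a realization with $\Gamma\le\delta/40$.

*Step* 3. Let $\mu$ be the Lebesgue measure on $[0,1]$, and let $\chi_1,\dots,\chi_K$ be Rademacher functions. Set $f_i=L\theta_k(i)\chi_k$ if $k$ is the only index with $\theta_k(i)\ne0$. If there is no such $k$, set $f_i=0$. Then $f_{u_k}$ is within $L\Gamma$ of $L\delta\chi_k/4$ in $L_2$. Hence the mutual distances of the $K$ functions $f_{\lambda_0+u_k}$ lie between $L\delta/4$ and $L\delta/2$.

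For $N=\lfloor2\sigma^2\ln K/(L\delta)^2\rfloor$, the pairwise Kullback divergences are at most $(\ln K)/4$. By Fano's inequality the risk is at least

$$\frac{L^2\delta^2}{128}\ge\frac{L\sigma\delta\sqrt{\ln K}}{128\sqrt N}.$$

Finally, $\delta\sqrt{\ln K}=w\sqrt{\ln2}/4$. □

## 4. Aggregation constants: the stochastic approximation approach

**MOTIVATION.** The analysis of SA rests on a smooth function which dominates $|\cdot|_\Lambda^2$. We call a differentiable convex function $U$ with $U(0)=0$ a *potential with constant $c$* if

$$U(z+d)\le U(z)+d^T\nabla U(z)+\|d\|_\infty^2,\qquad|z|_\Lambda^2\le c^2U(z) \tag{7}$$

for all $z,d$. The function used in [7], suitably scaled, is a potential with constant $\kappa\sqrt{\ln M}$. We look for potentials fitted to $\Lambda$.

### 4.1. The idea

Instead of an $\ell_q$-norm we use an exponential moment with a freely chosen scale:

$$W_\pi(z)=\inf_{\tau>0}F(z,\tau),\qquad F(z,\tau)=\tau\sum_i\pi_i\exp(z_i^2/\tau).$$

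The optimality condition for $\tau$ bounds the Hessian by an absolute constant.

**LEMMA 4.1.** *For all $u,z$ one has $u^Tz\le(1+e)H_\pi(u)\sqrt{W_\pi(z)}$. The function $W_\pi/(3e)$ is a potential with constant $11\max_{u\in\Lambda-\Lambda}H_\pi(u)$.*

PROOF. The function $r^2\exp(z_i^2/r^2)$ is the square of the perspective of $\exp(x^2/2)$, so it is jointly convex in $z$ and $r>0$. Hence $W_\pi$ is convex.

Let $z\ne0$. Then $F_{\tau\tau}>0$, and $F\to\infty$ as $\tau\to0$ or $\tau\to\infty$. The minimizer $\tau$ is therefore unique and depends smoothly on $z$. With $a_i=z_i^2/\tau$, the equation $F_\tau=0$ reads

$$\sum_i\pi_ia_ie^{a_i}=\sum_i\pi_ie^{a_i}=:m. \tag{8}$$

Since $(2-a)e^a\le e$, we get $1\le m\le e$. The Hessian of $W_\pi$ is $F_{zz}-F_{z\tau}F_{\tau z}/F_{\tau\tau}$, so

$$d^T\nabla^2W_\pi(z)d\le\sum_i\pi_i(2+4a_i)e^{a_i}d_i^2\le6e\|d\|_\infty^2 .$$

Being homogeneous of degree 2, $W_\pi$ is also continuously differentiable at the origin. Integration along a segment gives the first inequality in (7).

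Now let $u\ne0$ and $b_i=|u_i|/\|u\|_1$. If $a_i>\ln(e+b_i/\pi_i)$, then $b_i\sqrt{a_i}\le\pi_ia_ie^{a_i}$. By (8), these terms sum to at most $e$. Thus

$$u^Tz\le\sqrt\tau\,(H_\pi(u)+e\|u\|_1)\le(1+e)H_\pi(u)\sqrt{W_\pi(z)},$$

because $W_\pi(z)=\tau m\ge\tau$. It remains to note that $(1+e)\sqrt{3e}<11$. □

The vector $z$ at the end of the proof of Lemma 3.1 has $W_\pi(z)\le e+1$. Together with Lemma 4.1, this shows that $H_\pi$ is equivalent, up to absolute constants, to the norm dual to $\sqrt{W_\pi}$. This justifies the inequality used in the examples. It also shows that for a polytope with listed vertices $\lambda^k$, a suitable $\pi$ is obtained by minimizing $\max_kH_\pi(\lambda^k-\lambda^1)$, which is a convex function of $\pi$.

### 4.2. The algorithm

The constraint is handled by the projection and penalty device of [7].

**ALGORITHM 4.1.** Let $U$ be a potential with constant $c$.

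*Initialization.* Choose $\lambda_0\in\Lambda$, and set $z_0=0$ and $\gamma=c/(16Ls\sqrt N)$.

*Step $t$, for $1\le t\le N$.*

1. Compute $\lambda_t=\lambda_0-\gamma\nabla U(z_{t-1})$ and a $\|\cdot\|_1$-nearest point $\nu_t\in\Lambda$.
2. Take a subgradient $\Delta_t$, at $\lambda_t$, of the $\|\cdot\|_1$-distance to $\Lambda$.
3. Set $\xi_t=-2(y_t-f_{\nu_t}(x_t))\phi(x_t)$, $\bar\xi_t=\xi_t+\|\xi_t\|_\infty\Delta_t$ and $z_t=z_{t-1}+\bar\xi_t$.

*Result.* Return $N^{-1}\sum_t\nu_t$.

The entries of $\nabla W_\pi(z)$ are $2\pi_iz_i\exp(z_i^2/\tau)$, where $\tau$ solves the scalar equation (8). With this potential, the recursion stores $O(M)$ numbers.

**THEOREM 4.1.** *Algorithm* 4.1 *satisfies both* (2) *and* (3) *with the constant $8c$. In particular, $B(\Lambda)\le88H(\Lambda)$.*

PROOF. Let $\lambda\in\Lambda$. We have $\|\Delta_t\|_\infty\le1$ and $\Delta_t^T(\lambda_t-\lambda)\ge\|\lambda_t-\nu_t\|_1$. Therefore $\xi_t^T(\nu_t-\lambda)\le\bar\xi_t^T(\lambda_t-\lambda)$. Summing and using (7),

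$$\sum_t\xi_t^T(\nu_t-\lambda)\le c\sqrt{U(z_N)}-\gamma U(z_N)+\gamma\sum_t\|\bar\xi_t\|_\infty^2\le\frac{c^2}{4\gamma}+4\gamma\sum_t\|\xi_t\|_\infty^2 .$$

If $|y_t|\le s$, then $\|\xi_t\|_\infty^2\le16L^2s^2$, and (3) follows from convexity of the loss. In model (1) the same bound holds for $E\|\xi_t\|_\infty^2$, and the conditional mean of $\xi_t$ is $\nabla\psi(\nu_t)$. Taking expectations and using convexity of $\psi$ gives (2). □

### 4.3. The best potential

The next proposition adapts Pisier's renorming argument [13]; compare [15, 5]. We include the proof because we cannot afford to lose logarithmic factors.

**PROPOSITION 4.1.** *One has $B(\Lambda)\ge V$, and there is a potential with constant $\kappa V$. Consequently $B(\Lambda)$, $V$ and the best constant of a potential agree up to absolute factors.*

PROOF. *Step* 1. Let $(d_t)$ attain $V_N$, and put $Z=\sum_t\varepsilon_td_t$. Changing the sign of all $d_t$ if necessary, we have $E\max_\Lambda Z^T\lambda\ge\sqrt NV_N/2$. Let $x_t$ encode the past signs, and take $\phi(x_t)=Ld_t$ and $y_t=s\varepsilon_t$. For any rule, the left side of (3) has mean at least $V_NLs/\sqrt N-L^2$. Letting $L/s\to0$ gives $B\ge V$.

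*Step* 2. For any finite predictable sequence, put

$$Z_t=\sum_{l\le t}\varepsilon_ld_l,\qquad Z_t^*=\max_{l\le t}|Z_l|_\Lambda,\qquad Q_t^2=2V^2\sum_{l\le t}\|d_l\|_\infty^2,$$

and omit the index for terminal values. We use the stopping argument of [1]. Given $x>0$ and $\delta=1/18$, keep only those steps $t$ for which $x<Z_{t-1}^*\le3x$ and $Q_t\le\delta x$. This selection is predictable.

By (4), $|d_t|_\Lambda\le Q_t$. So on the event $\{Z^*>3x,\ Q\le\delta x\}$ the retained sum has seminorm at least $x$. Conditionally on the past at the first time $Z_t^*$ exceeds $x$, its mean seminorm is at most $\delta x$, by Lemma 2.1. Hence

$$P\{Z^*>3x\}\le\delta P\{Z^*>x\}+P\{Q>\delta x\}.$$

Multiplying by $2x$ and integrating, we get $E(Z^*)^2\le18^3EQ^2$. Thus, with $c_1^2=2\cdot18^3V^2$,

$$E|Z|_\Lambda^2\le c_1^2\,E\sum_t\|d_t\|_\infty^2. \tag{9}$$

*Step* 3. Let $U_0(z)$ be the supremum of $E\{|z+Z|_\Lambda^2-c_1^2\sum_t\|d_t\|_\infty^2\}$ over all finite predictable sequences. This function is convex. The empty sequence, and (9) applied to $\varepsilon_0(z+Z)$, give $|z|_\Lambda^2\le U_0(z)\le c_1^2\|z\|_\infty^2$. Prefixing a step $d$ gives

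$$U_0(z+d)+U_0(z-d)\le2U_0(z)+2c_1^2\|d\|_\infty^2 .$$

If $g$ is a subgradient at $z$, it follows that $U_0(z+d)\le U_0(z)+g^Td+2c_1^2\|d\|_\infty^2$. So $U_0$ is differentiable, and $U_0/(2c_1^2)$ is a potential with constant $\sqrt2c_1$. □

## 5. Comparison of the two approaches

We now know that $A\asymp R$ and $B\asymp V$, and Theorem 1.1(i) follows. To prove (ii), we reproduce layers of a given random vector, up to a uniformly bounded error, as a conditional mean of a sum $\sum_t\varepsilon_td_t$. A high layer is so sparse that many independent copies of it hardly overlap. They can all be packed into the same bounded vectors $d_t$, and the signs then select one of them.

The gain from this selection is measured by $m_j(n)$, the expected maximum of $K_j$ independent sums of $n$ signs.

**LEMMA 5.1.** *If $n\ge4^{j-1}$, then $m_j(n)\ge2^{j-4}\sqrt n$.*

PROOF. Put $k=4^{j-1}$. Cut each sum into $k$ blocks of length $\lfloor n/k\rfloor$ and a remainder. Write each block sum as its absolute value times an independent sign. Average out the remainders and the absolute values, whose mean is at least $\sqrt{n/(4k)}$. What is left is a maximum of $2^k$ independent sums of $k$ signs. It equals $k$ with probability at least $1-1/e$, so its mean is at least $(1-2/e)k\ge k/4$. Thus $m_j(n)\ge\sqrt{nk}/8$. □

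### 5.1. Arbitrary versus independent observations

The key fact is that any number of layers costs no more than one, provided that they appear in increasing order of height.

**LEMMA 5.2.** *Let $\zeta_1,\dots,\zeta_J$ be random vectors adapted to a filtration $(\mathcal F_j)_{j\ge0}$ on a finite probability space. Suppose that*

$$\|\zeta_j\|_\infty\le2^{j+1},\qquad P\{\zeta_j(i)\ne0\mid\mathcal F_{j-1}\}\le p_j\quad\text{for all }i,j .$$

*If $N\ge4^{J-1}$, then $E|\zeta_1+\dots+\zeta_J|_\Lambda\le64R_N+14\rho$.*

PROOF. *Step* 1. We may take $\mathcal F_0$ trivial. Consider the tree of depth $J$ in which each node of depth $j-1$ has $K_j$ ordered children. (Trees with such growth are familiar from lower bounds for Gaussian processes [16].) Attach the whole probability space to the root. Recursively, attach to the children of a node of depth $j-1$ independent atoms of $\mathcal F_j$, drawn from the conditional law given the atom of their parent. Each branch then carries a copy of the original process.

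For a node $\alpha$ of depth $|\alpha|=j\ge1$, let $\zeta_\alpha$ and $S_\alpha$ be the values of $\zeta_j$ and $\zeta_1+\dots+\zeta_j$ on its atom. Say that $\alpha$ *holds* $i$ if $\zeta_\alpha(i)\ne0$. Define

$$w_\alpha(i)=\begin{cases}S_\alpha(i),&\text{if }\alpha\text{ holds }i\text{ and no other node of depth}\ge|\alpha|\text{ does},\\0,&\text{otherwise.}\end{cases}$$

The vectors $w_\alpha$ have disjoint supports, and $\|w_\alpha\|_\infty\le2^{|\alpha|+2}$. Their joint law is invariant under automorphisms of the rooted tree.

*Step* 2. The *first branch* is the one which always passes to the first child. Let $\mathcal G$ be generated by its atoms, and let $S$ be the vector $S_\alpha$ at its last node. We claim that if numbers $c_\alpha\in[-1,1]$ equal 1 on the first branch, then

$$\Big\|E\Big\{\sum_\alpha c_\alpha w_\alpha\Bigm|\mathcal G\Big\}-S\Big\|_\infty\le14. \tag{10}$$

Fix $i$. Given the atom of its parent, the atom of a node off the first branch is independent of $\mathcal G$. Hence such a node of depth $k$ holds $i$ with conditional probability at most $p_k$, given $\mathcal G$. There are at most $T_k$ such nodes. By (5), the nodes off the branch contribute at most 7 in absolute value to the $i$th entry of the conditional mean.

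If no node of the first branch holds $i$, then $S(i)=0$ and the branch contributes nothing. Otherwise let $\beta$, of depth $j$, be its deepest node holding $i$. Then $S(i)=S_\beta(i)$, and $w_\alpha(i)=0$ at all other nodes of the branch. Moreover, $w_\beta(i)=S(i)$ unless a node of depth at least $j$ off the branch holds $i$. The resulting error in the conditional mean is at most $2^{j+2}\sum_{k\ge j}q_k\le7$. This proves (10).

*Step* 3. Give each node an independent uniform label $\eta_\alpha\in\{\pm1\}^N$, and put

$$d_t=\sum_\alpha\frac{\eta_\alpha(t)\,w_\alpha}{m_{|\alpha|}(N)},\qquad g_\alpha=\sum_t\varepsilon_t\eta_\alpha(t).$$

By disjointness and Lemma 5.1, $\|d_t\|_\infty\le64/\sqrt N$. The $d_t$ do not depend on the signs $\varepsilon_t$. Therefore

$$E\Big|\sum_\alpha\frac{g_\alpha w_\alpha}{m_{|\alpha|}(N)}\Big|_\Lambda=E\Big|\sum_t\varepsilon_td_t\Big|_\Lambda\le64R_N. \tag{11}$$

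The $g_\alpha$ are independent sums of $N$ signs, and they are independent of $(w_\alpha)$. Starting at the root, reorder the children of every node, together with their subtrees, by decreasing $g_\alpha$. By invariance, the reordered family $(w_\alpha)$ has its original law and is still independent of the $g$'s.

After reordering, $g_\alpha$ is an order statistic of $K_{|\alpha|}$ independent symmetric sums. So the numbers $c_\alpha=Eg_\alpha/m_{|\alpha|}(N)$ lie in $[-1,1]$ and equal 1 on the first branch. Averaging over the $g$'s in (11) gives $E|\sum_\alpha c_\alpha w_\alpha|_\Lambda\le64R_N$. Condition on $\mathcal G$ and apply (10). □

**THEOREM 5.1.** *For every $\Lambda$ and every $N$,*

$$V_N\le\kappa\sqrt{\ln(2+\min\{N,\ln M\})}\;R_N .$$

PROOF. Let $J$ be the least positive integer with $4^J\ge\min\{N,\ln M\}$. Then $J\le4^{J-1}\le N$. Take a predictable sequence with $\|d_t\|_\infty\le1$. Cut $\{1,\dots,N\}$ into $J$ consecutive blocks of length at most $n=\lceil N/J\rceil$, and let $\sqrt n\,Y_l$ be the sum of $\varepsilon_td_t$ over block $l$. By Azuma's inequality, $Y_l$ is standard conditionally on the earlier blocks. Furthermore,

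$$E\Big\|Y_l-\sum_{j\le J}Y_l^{[j]}\Big\|_\infty\le3 .$$

For $J=J_M$ this is (6). Otherwise it holds because $\|Y_l\|_\infty\le\sqrt N\le2^J$.

Arrange the layers $Y_l^{[j]}$ in a $J\times J$ table and sum them along its $2J-1$ diagonals $l-j=k$. Lemma 5.2 applies to each diagonal. Indeed, take $\zeta_j=Y_{j+k}^{[j]}$ if $1\le j+k\le J$ and $\zeta_j=0$ otherwise, and let $\mathcal F_j$ be generated by the signs in the blocks numbered at most $j+k$. By (4),

$$E\Big|\sum_lY_l\Big|_\Lambda\le3J\rho+(2J-1)(64R_N+14\rho)\le\kappa JR_N .$$

Multiply by $\sqrt{n/N}\le\sqrt{2/J}$. □

### 5.2. The explicit potential versus the best one

The layers of a single standard vector may determine one another, so Lemma 5.2 does not apply to their sum. Predictable steps can still reproduce them, by treating the layers in decreasing order of height.

**THEOREM 5.2.** *If $Z$ is standard and $N\ge J4^{J-1}$, then*

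$$E\Big|\sum_{j\le J}Z^{[j]}\Big|_\Lambda\le46\sqrt J\,V_N+7\rho. \tag{12}$$

*Consequently, $H(\Lambda)\le\kappa\sqrt{\ln\ln M}\,V$.*

PROOF. Take $T_J$ independent copies $Z_\alpha$ of $Z$. We eliminate copies in rounds numbered $j=J,J-1,\dots,1$, each using $n=\lfloor N/J\rfloor$ fresh signs. Round $j$ starts with a set $I_j$ of $T_j$ indices, and $I_J$ contains all of them.

For $\alpha\in I_j$, obtain $w_{j\alpha}$ from $Z_\alpha^{[j]}$ by setting to zero every entry at which some other $Z_\beta^{[j]}$, $\beta\in I_j$, is nonzero. Split $I_j$, in increasing order, into $K_j$ groups of size $T_{j-1}$. Give the groups independent uniform labels in $\{\pm1\}^n$, and let $\eta_{j\alpha}$ be the label of the group containing $\alpha$. At step $t$ of the round use the vector

$$\frac1{m_j(n)}\sum_{\alpha\in I_j}\eta_{j\alpha}(t)\,w_{j\alpha}.$$

Its uniform norm is at most $32/\sqrt n$. Let $g_{j\alpha}$ be the inner product of $\eta_{j\alpha}$ with the signs of the round. The group with the largest inner product becomes $I_{j-1}$, ties being broken uniformly at random.

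Once the copies, labels and tie-breaking variables are fixed, the steps are predictable. Their signed sum is

$$X=\sum_j\sum_{\alpha\in I_j}\frac{g_{j\alpha}w_{j\alpha}}{m_j(n)},\qquad\text{so}\qquad E|X|_\Lambda\le32\sqrt{N/n}\,V_N\le46\sqrt J\,V_N .$$

Let $I_0=\{\beta\}$. The sets $I_j$ and the numbers $g_{j\alpha}$ are independent of the copies, so $Z_\beta$ has the law of $Z$. Condition on all the $I_j$ and on $Z_\beta$. The $g$'s and the $w$'s are then independent. The mean of $g_{j\alpha}/m_j(n)$ is 1 in the winning group and $-1/(K_j-1)$ in the others.

For $\alpha\ne\beta$, each entry of $w_{j\alpha}$ has conditional mean at most $2^{j+1}p_j$ in absolute value. A given entry of $Z_\beta^{[j]}$ is set to zero with conditional probability at most $T_jp_j$. By (5), the conditional mean of $X$ is thus within $\sum_j2^{j+2}q_j\le7$ of $\sum_{j\le J}Z_\beta^{[j]}$ in the uniform norm. Jensen's inequality gives (12).

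For the last assertion, take $J=J_M$ and use Lemma 3.1, (6) and (4). □

Theorems 5.1 and 5.2 prove Theorem 1.1(ii).

### 5.3. Sharpness

We construct a set whose extreme points have $J$ parts of increasing sparsity. A deterministic sequence can correlate with the $j$th part of only a limited number of these points. A standard vector can correlate with all parts of a randomly chosen point.

Let $\mathbf F$ be the field with $K=2^{4^{J+1}}$ elements. Choose sets $E_j\subset\mathbf F$ of density $\delta_j=2^{-4^{j+1}}$, $j\le J$. Index the coordinates by triples $(j,a,b)\in\{1,\dots,J\}\times\mathbf F^2$, so that the dimension is $M_J=JK^2$. For $k\in\mathbf F$, let $u_{jk}$ be the uniform probability vector on

$$D_{jk}=\{(j,a,b):\ ak+b\in E_j\}.$$

Set $u_k=\sum_j2^{-j}u_{jk}$ and $\Lambda_J=\operatorname{conv}\{\pm u_k:k\in\mathbf F\}$. This set lies in the unit $\|\cdot\|_1$-ball and has diameter at least 1.

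**PROPOSITION 5.1.** *For the set $\Lambda_J$ one has $R\le\kappa$ and $H\ge J/\kappa$. Moreover, $V_N\ge\sqrt J/\kappa$ whenever $N\ge J4^{J-1}$.*

PROOF. *Step* 1. Let $z=N^{-1/2}\sum_t\varepsilon_td_t$, with deterministic $d_t$ and $\|d_t\|_\infty\le1$. Let $\bar z_j$ be the average of $z$ over the block $\{j\}\times\mathbf F^2$, and put $X_{jk}=u_{jk}^Tz-\bar z_j$. Then $E\bar z_j^2\le1$ and $\sigma_{jk}^2:=EX_{jk}^2\le4$.

Equip the block with the uniform probability measure. Then $X_{jk}$ is the inner product of $z$ with $\delta_j^{-1}\mathbf 1_{D_{jk}}-1$. These functions have squared norm at most $1/\delta_j$. They are orthogonal for distinct $k$, because $(ak+b,ak'+b)$ is uniform on $\mathbf F^2$ when $k\ne k'$. Bessel's inequality gives

$$\sum_k\sigma_{jk}^2\le2^{4^{j+1}}. \tag{13}$$

*Step* 2. The variable $X_k=\sum_j2^{-j}X_{jk}$ is a linear combination of signs, with standard deviation $\sigma_k\le\sum_j2^{-j}\sigma_{jk}\le2$. If $\sigma_k>3\cdot2^{-l}$, then $\sigma_{jk}>2^{-l}$ for some $j\le l$. By (13), the number of such $k$ is at most $l4^l2^{4^{l+1}}\le\exp(4^{l+1})$.

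Group the indices $k$ according to the conditions $3\cdot2^{-l}<\sigma_k\le6\cdot2^{-l}$, $l\ge1$. For $x\ge24$, Hoeffding's inequality gives

$$P\{\max_k|X_k|>x\}\le2\sum_{l\ge1}\exp\big(4^{l+1}-4^lx^2/72\big)\le2\sum_{l\ge1}\exp(-4^lx^2/144).$$

Hence $E|z|_\Lambda\le2+2E\max_k|X_k|\le\kappa$, which proves $R\le\kappa$.

*Step* 3. Draw $k$ uniformly from $\mathbf F$. Let $Z(j,a,b)=2^{j+1}$ if $a\ne0$ and $ak+b\in E_j$, and let the other entries vanish. An entry in block $j$ is nonzero with probability at most $\delta_j\le\exp(-4^{j+1}/2)$. So $Z$ is standard, and it is the sum of its first $J$ layers. Also $u_k^TZ=2J(1-1/K)\ge J$, whence $|Z|_\Lambda\ge2J$. The bound on $V_N$ follows from (12) and (4).

Finally, $E\exp(Z_i^2/4)\le3$ for every standard vector, so $EW_\pi(Z)\le12$ for every $\pi$. Lemma 4.1 now gives $2J\le E|Z|_\Lambda\le13H$. □

PROOF OF THEOREM 1.1(iii). If $M<M_1$, then $\ln\ln M\asymp1$ and the $\|\cdot\|_1$-ball will do. Otherwise take the largest $J$ with $M_J\le M$, and add zero coordinates to $\Lambda_J$. Then $J\asymp\ln\ln M$. Proposition 5.1 and (4) give $A\asymp1$ and the lower bounds on $B$ and $H$. The matching upper bounds come from part (ii). □

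## 6. Applications

The quantities $R_N$, $V_N$ and $H$ are homogeneous in $\Lambda$. The inequalities between them therefore hold for all convex compact sets.

### 6.1. Online linear optimization

At each of $N$ steps a player chooses $\nu_t\in\Lambda$ and then observes a vector $\xi_t\in[-1,1]^M$. The regret is $\max_{\lambda\in\Lambda}\sum_t\xi_t^T(\nu_t-\lambda)$. Let $\mathrm{Reg}_N(\Lambda)$ be its minimax value. Let $\mathrm{Reg}_N^0(\Lambda)$ be the largest expected regret which can be forced by i.i.d. vectors $\xi_t$ whose law is known to the player.

**COROLLARY 6.1.** *For all $N\ge1$ and $M\ge16$,*

$$\sup_{\Lambda\subset\mathbf R^M}\frac{\mathrm{Reg}_N(\Lambda)}{\mathrm{Reg}_N^0(\Lambda)}\asymp\sqrt{\ln(2+\min\{N,\ln M\})}.$$

In particular, the ratio is at most $\kappa\sqrt{\ln(2+N)}$ in every dimension.

PROOF. By [14], the minimax regret is at most twice the sequential Rademacher complexity, which here is the maximum of $E\max_\Lambda\lambda^T\sum_t\varepsilon_td_t$ over predictable $d_t\in[-1,1]^M$. The choice $\xi_t=-\varepsilon_td_t$ shows that it is at least this complexity. Thus $\mathrm{Reg}_N\asymp\sqrt NV_N$.

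Against i.i.d. vectors, the player can always use a minimizer of the mean loss. Symmetrization then gives $\mathrm{Reg}_N^0\le2\sqrt NR_N$. Conversely, let $d_1,\dots,d_N$ attain $R_N$, and let $\xi_t$ be a uniformly chosen $d_k$ with a random sign. Every strategy has expected regret $\frac12E|\sum_t\xi_t|_\Lambda$. The coefficients of the $d_k$ in this sum have independent signs, and their absolute values have a common mean of at least $1/e$. By Jensen's inequality, $\mathrm{Reg}_N^0\ge\sqrt NR_N/(2e)$.

The upper bound is now Theorem 5.1. For the lower bound, apply Proposition 5.1 with the largest $J$ such that $M_J\le M$ and $J4^{J-1}\le N$. If there is no such $J$, the right side is bounded, and $V_N\ge R_N$ suffices. □

### 6.2. Operators of type 2

Let $T$ be an operator from $\ell_\infty^M$ to a Banach space. Its type 2 constant $\tau_2(T)$ is the least $c$ such that

$$E\Big\|\sum_t\varepsilon_tTd_t\Big\|^2\le c^2E\sum_t\|d_t\|_\infty^2$$

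for all finite deterministic sequences. Allowing predictable sequences defines the martingale type 2 constant $\tau_2^m(T)$. Put $\|z\|_{\psi_2(\pi)}=\inf\{r>0:\sum_i\pi_i\exp(z_i^2/r^2)\le2\}$.

**COROLLARY 6.2.** *For every $T$ one has $\tau_2^m(T)\le\kappa\sqrt{\ln\ln M}\,\tau_2(T)$, and there is a probability vector $\pi$ such that*

$$\|Tz\|\le\kappa\sqrt{\ln\ln M}\;\tau_2^m(T)\,\|z\|_{\psi_2(\pi)}\qquad\text{for all }z .$$

*For every $M$ there is a single operator for which both inequalities are sharp up to absolute constants.*

PROOF. Let $\Lambda$ be one half of the image of the dual unit ball under $T^*$, so that $|z|_\Lambda=\|Tz\|$. Lemma 2.1 and Kahane's inequality [9] give $\tau_2\asymp R$, and (9) gives $\tau_2^m\asymp V$. The first inequality is then Theorem 5.1. The second follows from Theorem 5.2, Lemma 4.1 and the bound $W_\pi(z)\le2\|z\|_{\psi_2(\pi)}^2$.

For sharpness, take $Tz=(2u_k^Tz)_{k\in\mathbf F}\in\ell_\infty^K$, with $J$ as in the proof of Theorem 1.1(iii). Then $\tau_2\asymp1$ and $\tau_2^m\asymp\sqrt J$. The standard vector $Z$ of Proposition 5.1 satisfies $\|TZ\|\ge2J$. On the other hand, Jensen's inequality gives $\|z\|_{\psi_2(\pi)}^2\le4\sum_i\pi_i\exp(z_i^2/4)$, so $E\|Z\|_{\psi_2(\pi)}\le\sqrt{12}$ for every $\pi$. □

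## REFERENCES

[1] BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[2] CHAUDHURI, K., FREUND, Y. and HSU, D. (2009). A parameter-free hedging algorithm. In *Advances in Neural Information Processing Systems* **22**.

[3] CHENG, C., LEVY, D. and DUCHI, J. C. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

[4] CUTKOSKY, A. and ORABONA, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. In *Proc. 31st Conference on Learning Theory*.

[5] GATMIRY, K., SCHNEIDER, J. and JEGELKA, S. (2024). Computing optimal regularizers for online linear optimization. Preprint.

[6] JAMES, R. C. (1978). Nonreflexive spaces of type 2. *Israel J. Math.* **30** 1–13.

[7] JUDITSKY, A. and NEMIROVSKI, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* **28** 681–712.

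[8] LECUÉ, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* **19** 2153–2166.

[9] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[10] MCMAHAN, H. B. and ORABONA, F. (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. In *Proc. 27th Conference on Learning Theory*.

[11] MONTGOMERY-SMITH, S. J. and TALAGRAND, M. (1991). The Rademacher cotype of operators from $\ell_\infty^N$. *Proc. Amer. Math. Soc.* **112** 187–194.

[12] PIETSCH, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* **28** 333–353.

[13] PISIER, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** 326–350.

[14] RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. (2015). Online learning via sequential complexities. *J. Mach. Learn. Res.* **16** 155–186.

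[15] SREBRO, N., SRIDHARAN, K. and TEWARI, A. (2011). On the universality of online mirror descent. In *Advances in Neural Information Processing Systems* **24**.

[16] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[17] TALAGRAND, M. (1992). Cotype of operators from $C(K)$. *Invent. Math.* **107** 1–40.

[18] TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines. Lecture Notes in Artificial Intelligence* **2777** 303–313. Springer, Berlin.

[19] WANG, Z., PATERLINI, S., GAO, F. and YANG, Y. (2014). Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *J. Mach. Learn. Res.* **15** 1675–1711.
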